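# Combining marginal densities with a positive joint density via Kullback–Leibler divergences: regular inputs always have a solution in dimension four, but not in dimension five

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combining probabilities; Kullback–Leibler divergence; Expert opinions; Singular measure; Critical dimension

## Abstract

Kracík combines experts' marginal densities by searching for a joint density that minimizes a weighted sum of Kullback–Leibler divergences. This paper studies when such a density exists. It exists for all inputs exactly when the experts' sets of variables contain no β-cycle. The answer changes for regular inputs, in which one expert supplies a continuous positive joint density and all densities have finite Fisher information. A combined density then always exists for at most four variables. For five variables we construct regular inputs, consisting of a standard normal joint density and five smooth positive bivariate densities, for which every minimizing distribution has a singular part. Its mass can be arbitrarily close to the total weight of the bivariate experts, which is an upper bound. For regular inputs in which the remaining experts describe single variables or pairs, the graphs that guarantee existence are characterized.

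## 1. Introduction

Experts who describe overlapping groups of variables seldom agree with a single joint distribution. Kracík [1] proposed to reconcile them by minimizing the weighted sum of the Kullback–Leibler divergences between their densities and the marginals of an unknown joint density. The procedure extends the linear opinion pool [2]. Its theory for continuous variables describes a minimizing density by a fixed-point equation, but does not say whether there is such a density. We show how far this theory can be completed by an existence theorem.

### 1.1. State of the art

On finite spaces a minimizer exists by compactness, and the iteration of [1] is covered by the theory of Csiszár and Tusnády [3]. On general spaces, divergence minimization problems are known to have generalized solutions; see Larsson, Ramdas and Ruf [4] and Léonard [5]. These results do not decide whether the solution of the present problem is a density.

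The closest results concern Burg's entropy under finitely many moment constraints. For strictly feasible trigonometric moments, the optimal measure is absolutely continuous in dimensions one and two, and it can have a singular part from dimension three on. See Lang and McClellan [6], Borwein and Lewis [7], and Ringh, Karlsson and Lindquist [8]. The cause is that the reciprocal of a positive definite quadratic form is locally integrable from dimension three on. We use the same fact. In those problems, however, the Lagrange multiplier is a trigonometric polynomial. Here the multipliers are unknown measurable functions, so their zeros cannot be studied by Taylor expansion.

Consistent marginals on an acyclic family of sets can be glued together, as shown by Vorob'ev [9]. On a cycle, they can force the joint distribution onto a surface. Gladkov, Kolesnikov and Zimin [10, Remark 2.10] show this by integrating a square, and we borrow that argument in Proposition 4.2. Such examples contain no expert with a joint density.

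### 1.2. Short problem description

The safeguard against degeneracy suggested in [1, Section 5] is an expert who supplies a positive joint density. Such an expert makes the criterion infinite at every singular distribution. We ask whether this guarantees a combined density, provided that the joint density is continuous and all inputs have finite Fisher information.

It does for at most four variables (Proposition 4.4). It does not for five or more, even if the joint expert has almost all the weight (Corollary 4.1). When the remaining experts describe at most two variables each, a single graph parameter decides the question (Proposition 4.6).

### 1.3. Structure of the paper

Section 2 explains the number five informally, and Section 3 fixes the notation. The existence results and the counterexamples are proved in Section 4. Section 5 draws the consequences for the iterative algorithm. Lemmas on graphs and on smoothness are collected in the appendix.

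## 2. Geometric view on the singular part

This section is motivation only and is not used in the proofs.

Let the joint expert have density $f_0$ and weight $\alpha_0$. The optimality condition suggests a combined density of the form $\alpha_0f_0/W$. Here $W\ge0$ is a sum of functions, each depending on the variables of one of the remaining experts. If this density has integral less than one, the missing mass must lie on the zero set of $W$.

Two requirements restrict that set. First, mass placed there is useless to the joint expert, so it must be useful to the others. Experts on single variables can be served equally well by a product density. The missing mass must therefore contribute to a marginal density of at least two variables, and the set has dimension at least two.

Second, $1/W$ must be locally integrable. If $W$ vanishes quadratically, the set must have codimension at least three. Five variables are needed to meet both requirements.

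## 3. Notation and problem formulation

We use the following conventions:

- For $x\in\mathbb R^n$ and $I\subset\{1,\dots,n\}$, we write $x_I=(x_i)_{i\in I}$.
- Measures are finite, nonnegative and Borel. The mass of $\nu$ is $|\nu|$, and its marginal on $\mathbb R^I$ is $\nu_I$.
- The terms *null*, *a.e.*, *singular* and *absolutely continuous* refer to Lebesgue measure. A probability density function (pdf) is identified with its measure.
- $\tau_h\nu$ is the translate of $\nu$ by $h$, and $\rho_t$ is the uniform distribution on $[0,t]^n$.
- A *Schwartz* function is a smooth function which, together with all its derivatives, decays faster than any power.

### 3.1. Problem formulation

Expert $p\in\{0,\dots,P\}$ has a nonempty *scope* $I_p\subset\{1,\dots,n\}$, a weight $\alpha_p>0$, and an input pdf $f_p$ on $\mathbb R^{I_p}$. The weights sum to one.

For a measure $\nu$ on $\mathbb R^n$, let $[\nu]_p$ be the density of the absolutely continuous part of $\nu_{I_p}$. The map $\nu\mapsto[\nu]_p$ is additive. For a probability measure $\nu$, put

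$$
\mathcal D(\nu)=\sum_p\alpha_p\,\mathsf D(f_p\,\|\,\nu_{I_p})=\sum_p\alpha_p\int f_p\ln\frac{f_p}{[\nu]_p}. \tag{3.1}
$$

The problem of [1] is to find a pdf that minimizes $\mathcal D$ among all pdfs. We call it a *combined pdf*. By a *minimizer* we mean a minimizer of $\mathcal D$ among all probability measures.

The inputs are *regular* if both of the following hold:

- (R1) $I_0=\{1,\dots,n\}$, and $f_0$ is continuous and positive.
- (R2) Every $f_p$ has finite Fisher information, that is, $\sqrt{f_p}$ has a square-integrable weak gradient.

For example, nondegenerate Gaussian inputs satisfy (R2).

### 3.2. Cycles of scopes

A *β-cycle* is a cyclically ordered set $C$ of at least three variables such that every pair of neighbours in $C$ equals $I_p\cap C$ for some $p$. We use the following characterization; see Fagin [11]. There is no β-cycle if and only if every subfamily of scopes has a *running intersection ordering*. This is an ordering in which each scope after the first meets the union of its predecessors in a subset of one predecessor.

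The *blocks* of a graph $G$ are the vertex sets of its bridges and of its maximal 2-connected subgraphs. Define

$$
\kappa(G)=\sum_{B\text{ block of }G}(|B|-2). \tag{3.2}
$$

Thus $\kappa=0$ for a forest and $\kappa=k-2$ for a cycle of length $k$.

## 4. Theoretical results

### 4.1. Minimizers among probability measures

Let $\mu$ be a probability measure with $\mathcal D(\mu)<\infty$. Put $m_p=[\mu]_p$. Let $u_p=\alpha_pf_p/m_p$ on $\{f_p>0\}$ and $u_p=0$ elsewhere. For any measure $\nu$, define

$$
S(\nu)=|\nu|-\sum_p\int u_p[\nu]_p .
$$

The first proposition is of a standard type (compare [1, 3–5]). We prove the form that is needed below.

**Proposition 4.1.**

*(a) A minimizer exists, and its value is finite.*

*(b) A probability measure $\mu$ with $\mathcal D(\mu)<\infty$ is a minimizer if and only if*

$$
\sum_pu_p(x_{I_p})\le1\quad\text{a.e.} \tag{4.1}
$$

*In that case $S(\nu)\ge0$ for every measure $\nu$.*

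*(c) All minimizers have the same $m_p$ a.e. on $\{f_p>0\}$.*

*(d) The infimum of $\mathcal D$ over pdfs equals its minimum over probability measures. Hence the combined pdfs are exactly the absolutely continuous minimizers.*

**Proof.** (a) Extend each $f_p$ to $\mathbb R^n$ by independent standard normal variables, and let $\bar f$ be the mixture of these extensions with weights $\alpha_p$. Then $[\bar f]_p\ge\alpha_pf_p$, so $\mathcal D(\bar f)<\infty$, as in [1].

The divergence is weakly lower semicontinuous. Thus $\mathcal D$ attains its minimum over the probability measures on the compact space $[-\infty,\infty]^n$. Replace every infinite coordinate by $0$. By the data processing inequality this does not increase $\mathcal D$.

(b) Let $\mu$ be a minimizer and $f$ a pdf. Comparison with $(\mu+tf)/(1+t)$ gives

$$
\sum_p\alpha_p\int f_p\ln\Bigl(1+t\frac{[f]_p}{m_p}\Bigr)\le\ln(1+t).
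$$

Divide by $t$ and let $t\downarrow0$. Fatou's lemma gives $\int f\sum_pu_p\le1$. Since $f$ is arbitrary, (4.1) follows.

Conversely, assume (4.1). Then $u_p\le1$ a.e. and $S(\nu*\rho_t)\ge0$. Moreover,

$$
[\nu*\rho_t]_p\ge[\nu]_p*(\rho_t)_{I_p}\longrightarrow[\nu]_p\quad\text{in }L^1\text{ as }t\downarrow0. \tag{4.2}
$$

Hence $S(\nu)\ge0$. With $\Psi(z)=z-1-\ln z\ge0$, every probability measure $\nu$ satisfies

$$
\mathcal D(\nu)-\mathcal D(\mu)=S(\nu)+\sum_p\alpha_p\int f_p\,\Psi\Bigl(\frac{[\nu]_p}{m_p}\Bigr). \tag{4.3}
$$

So $\mu$ is a minimizer.

(c) This follows from (4.3), since $\Psi$ vanishes only at $1$.

(d) Let $\mu$ be a minimizer, $0<\delta<1$, and $\nu_t=(1-\delta)\mu*\rho_t+\delta\bar f$. Then $f_p/[\nu_t]_p\le1/(\delta\alpha_p)$. By (4.2), along some sequence $t\downarrow0$ we have $\liminf[\nu_t]_p\ge(1-\delta)m_p$ a.e. for all $p$. Along this sequence, Fatou's lemma gives $\limsup\mathcal D(\nu_t)\le\mathcal D(\mu)-\ln(1-\delta)$. Let $\delta\downarrow0$. □

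Suppose that $I_0=\{1,\dots,n\}$ and $f_0>0$ a.e. By (c), all minimizers have the same absolutely continuous part $m_0$. We call

$$
s=1-\int m_0
$$

the *singular mass* of the inputs. A combined pdf exists if and only if $s=0$, and it is then unique. Since $u_0\le1$, we have $m_0\ge\alpha_0f_0$, and therefore

$$
s\le1-\alpha_0. \tag{4.4}
$$

We also need a decomposition of a minimizer $\mu$, valid for arbitrary inputs. Choose null Borel sets $N_p\subset\mathbb R^{I_p}$ carrying the singular parts of $\mu_{I_p}$. For $T\subset\{0,\dots,P\}$, let the *piece* $\mu^T$ be the restriction of $\mu$ to

$$
\{x:\ x_{I_p}\notin N_p\text{ exactly for }p\in T\}.
$$

Then $\mu=\sum_T\mu^T$. The marginal of $\mu^T$ on $I_p$ is absolutely continuous for $p\in T$ and singular otherwise.

A *substitute* for $\mu^T$ is a measure with the same mass and the same marginals on $I_p$, $p\in T$. Replacing pieces by substitutes decreases no $m_p$, so it gives another minimizer.

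### 4.2. Arbitrary inputs

**Proposition 4.2.** *Fix the scopes and the weights. A combined pdf exists for all input pdfs if and only if there is no β-cycle.*

**Proof.** Suppose that there is no β-cycle, and let $\mu^T$ be a nonzero piece of a minimizer. Take a running intersection ordering of the scopes $I_p$, $p\in T$. Draw the variables scope by scope. At each step, use the conditional pdf, under the normalized $\mu^T$, of the new variables given the old variables of that scope. Draw any remaining variables as independent standard normal ones.

By induction, each of these scopes receives the correct marginal. After multiplication by $|\mu^T|$, the resulting law is an absolutely continuous substitute. Replacing all pieces gives a combined pdf.

Conversely, let $C$ be a shortest β-cycle. Every scope $I$ either contains $C$ or meets it in a subset of a pair of neighbours. Indeed, suppose otherwise, and take a maximal arc of $C$ outside $I$ together with its two adjacent elements of $I$. This is a proper subset of $C$, and $I$ closes it to a shorter β-cycle.

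Apply Lemma A.1 to the graph whose edges are the pairs of neighbours in $C$. It gives a nonzero quadratic form $Q(x_C)\ge0$ that is a sum of functions of these pairs. Its null space $V\subset\mathbb R^n$ projects onto every scope not containing $C$. Let $\sigma$ be uniform on $V\cap[-1,1]^n$. Let $U$ be uniform on the box with sides $[2,3]$ for $i\in C$ and $[-1,1]$ otherwise. Assign the inputs as follows:

- Scopes disjoint from $C$ (type 0) receive the common marginal of $\sigma$ and $U$.
- Scopes meeting but not containing $C$ (type 1) receive the marginal of $\sigma$.
- Scopes containing $C$ (type 2) receive the marginal of $U$.

Let $a_0,a_1,a_2$ be the total weights of the three types. Put $\lambda=a_1/(a_1+a_2)>0$ and $\mu=\lambda\sigma+(1-\lambda)U$. On $\{f_p>0\}$, the function $u_p$ equals $\alpha_p$, $\alpha_p/\lambda$ or $\alpha_p/(1-\lambda)$, according to the type. Functions of types 1 and 2 are never positive at the same point. Thus $\sum_pu_p\le a_0+a_1+a_2=1$, and $\mu$ is a minimizer.

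By Proposition 4.1(c), any minimizer gives mass at least $1-\lambda$ to $\{x:x_C\in[2,3]^C\}$. Its restriction $\nu$ to the complement has mass at most $\lambda$. It also satisfies $\nu_{I_p}\ge\lambda\sigma_{I_p}$ for all scopes of type 1, so these inequalities are equalities. Hence $\int Q\,d\nu=\lambda\int Q\,d\sigma=0$. Every minimizer therefore charges the null set $V$. □

### 4.3. Existence for regular inputs

The next proposition replaces the Taylor expansion of the multiplier. Its proof compares the minimizer with two opposite translates, a device familiar from Pfister's treatment of two-dimensional spin systems [12].

**Proposition 4.3.** *Let the inputs be regular, let $\mu$ be a minimizer, and let $\sigma\le\mu$ be a singular measure. If $\sigma_J$ is absolutely continuous for some nonempty set $J$ of at least $n-2$ variables, then $\sigma=0$.*

**Proof.** Suppose that $\sigma\ne0$. By restricting $\sigma$, we may assume that the density of $\sigma_J$ is at most a constant $M$ and that $\sigma$ is carried by a compact null set $K$.

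For $h\in\mathbb R^n$, write $h_p=h_{I_p}$. Since $u_pm_p=\alpha_pf_p$, the arithmetic–geometric mean inequality gives

$$
\begin{aligned}
S(\tau_h\mu)+S(\tau_{-h}\mu)
&=2-\sum_p\int\bigl(u_p(y)m_p(y-h_p)+u_p(y-h_p)m_p(y)\bigr)\,dy\\
&\le2-2\sum_p\alpha_p\int\sqrt{f_p(y)f_p(y-h_p)}\,dy\\
&=\sum_p\alpha_p\bigl\|\sqrt{f_p}-\sqrt{f_p}(\cdot-h_p)\bigr\|_2^2\le L|h|^2 .
\end{aligned}
$$

Here $L=\sum_p\alpha_p\|\nabla\sqrt{f_p}\|_2^2$ is finite by (R2). As $S$ is additive and nonnegative,

$$
S(\tau_h\sigma)\le L|h|^2. \tag{4.5}
$$

Fix Borel versions of the $u_p$ with values in $[0,1]$, and put $W=1-\sum_{p\ge1}u_p$. By (4.1), $W\ge u_0$ a.e. Since $\sigma$ is singular, $[\tau_h\sigma]_0=0$. For $p\ge1$ we have $\int u_p[\tau_h\sigma]_p\le\int u_p\,d\tau_h\sigma$. Hence $S(\tau_h\sigma)\ge\int W\,d\tau_h\sigma$.

Let $0<t\le1$, and let $g_t(x)=t^{-n}\sigma(x-[0,t]^n)$ be the density of $\sigma*\rho_t$. Averaging over $h\in[0,t]^n$ and using (4.5), we obtain

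$$
\int u_0g_t\le\int Wg_t\le nLt^2. \tag{4.6}
$$

The function $g_t$ vanishes outside $K_t=K+[0,t]^n$, and

$$
g_t\le Mt^{|J|-n}\le Mt^{-2}. \tag{4.7}
$$

By (4.6), (4.7) and the Cauchy–Schwarz inequality,

$$
|\sigma|^2=\Bigl(\int g_t\Bigr)^2\le\int u_0g_t\int\frac{g_t}{u_0}\le nLM\int_{K_t}\frac{m_0}{\alpha_0f_0}.
$$

The last integrand is locally integrable by (R1). The compact sets $K_t$ decrease to the null set $K$ as $t\downarrow0$. The right-hand side therefore tends to zero, a contradiction. □

**Proposition 4.4.** *Let the inputs be regular, and suppose that the scopes with at most $n-3$ elements form no β-cycle. Then a combined pdf exists and is unique. In particular, this holds for all regular inputs if $n\le4$.*

**Proof.** It suffices to show that $\mu^T=0$ whenever $\mu$ is a minimizer and $0\notin T$. Such a piece is singular. If $|I_p|\ge n-2$ for some $p\in T$, the piece vanishes by Proposition 4.3.

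Otherwise the scopes $I_p$, $p\in T$, form no β-cycle. The proof of Proposition 4.2 then provides an absolutely continuous substitute. Unless $\mu^T=0$, using it would increase $m_0$, contrary to Proposition 4.1(c).

For $n\le4$, scopes with at most $n-3$ elements are singletons, so the hypothesis holds. □

### 4.4. Nonexistence for regular inputs

Let $\Omega=(-1,1)^n$. A function on $\mathbb R^I$ is called *flat* if it is infinitely differentiable and vanishes outside $(-1,1)^I$.

**Proposition 4.5.** *Let $I_0=\{1,\dots,n\}$, and let the weights be arbitrary. Assume the following.*

*(i) There are quadratic forms $q_p$ such that $Q(y)=\sum_{p\ge1}q_p(y_{I_p})$ is positive semidefinite of rank at least three.*

*(ii) The null space $V$ of $Q$ projects onto $\mathbb R^{I_p}$ for every $p\ge1$.*

*(iii) There are $b\in\Omega$ and a nonempty $\Lambda\subset\{1,\dots,P\}$ such that $v_{I_p}\ne b_{I_p}$ for all $p\in\Lambda$ and all $v\in V\cap\overline\Omega$.*

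*Put $\bar\alpha=\sum_{p\in\Lambda}\alpha_p$, and let $0\le\theta<\bar\alpha/(\alpha_0+\bar\alpha)$. Then there are regular inputs with singular mass $s>\theta$. In these inputs $f_0$ is the standard normal pdf, and all $f_p$ are positive Schwartz functions.*

**Proof.** We construct the minimizer on $\Omega$, read off the inputs from it, and then change variables.

*Step 1: the measure.* Choose $a$ with $\alpha_0/(\alpha_0+\bar\alpha)<a<1-\theta$, and put $\gamma=\alpha_0/(a\bar\alpha)$. Then

$$
\gamma(1-a)<1. \tag{4.8}
$$

For $p\in\Lambda$, condition (iii) provides a smooth function $\chi_p:\mathbb R^{I_p}\to[0,1]$ that equals $1$ at $b_{I_p}$ and vanishes near the projection of $V\cap\overline\Omega$. For the other $p\ge1$, put $\chi_p=0$. For $\varepsilon>0$, define

$$
w_p=\varepsilon q_p+\gamma\alpha_p\chi_p,\qquad W=\sum_{p\ge1}w_p .
$$

Then $W\ge\varepsilon Q$, with equality near $V\cap\overline\Omega$. Also $W(b)=\varepsilon Q(b)+\alpha_0/a$. By (i), $1/W$ is integrable over $\Omega$.

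For $\eta>0$, consider the coordinatewise diffeomorphism from $\Omega$ to $\mathbb R^n$ given by

$$
x_i=\frac{\tan(\pi y_i/2)-\tan(\pi b_i/2)}{\eta}. \tag{4.9}
$$

Let $f_0$ be the pdf of $y$ when $x$ is standard normal. This pdf and each of its derivatives is a polynomial in $x$ times $e^{-|x|^2/2}$, so $f_0$ is flat. As $\eta\downarrow0$, it tends to zero uniformly outside every neighbourhood of $b$.

Fix a probability measure $\sigma$ on $V$ whose density with respect to Lebesgue measure on $V$ is smooth and compactly supported in $V\cap\Omega$. Put

$$
g=\frac{\alpha_0f_0}{W},\qquad s=1-\int g,\qquad \mu=g\,dy+s\sigma, \tag{4.10}
$$

and

$$
u_0=W,\qquad u_p=\alpha_p+\int w_p\,d\mu-w_p\quad(p\ge1). \tag{4.11}
$$

*Step 2: choice of the parameters.* As $\eta\downarrow0$, the measure $g\,dy$ converges weakly to the point mass $\alpha_0/W(b)$ at $b$. This uses the integrability of $1/W$ and its continuity at $b$. Now let $\varepsilon\downarrow0$ as well. Since $\chi_p$ vanishes on the support of $\sigma$, in this iterated limit

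$$
s\to1-a,\qquad \int w_p\,d\mu\to a\gamma\alpha_p\chi_p(b_{I_p}).
$$

For $p\in\Lambda$, the minimum of $u_p$ over $[-1,1]^{I_p}$ therefore tends to $\alpha_p(1-\gamma(1-a))$, which is positive by (4.8). For the other $p\ge1$ it tends to $\alpha_p$.

Fix $\varepsilon$ and then $\eta$ so that $s>\theta$ and all these minima are positive. In particular, $\mu$ is a probability measure.

*Step 3: the inputs.* Let $p\ge1$. By (ii), $\sigma_{I_p}$ has a flat density.

The function $Q/W$ extends smoothly to a neighbourhood of $\overline\Omega$, because it equals $1/\varepsilon$ near $V\cap\overline\Omega$ and $W>0$ off $V$. Hence $g=\psi/Q$, where $\psi=\alpha_0f_0Q/W$ is flat. By Lemma A.2, the marginal of $g$ on $I_p$ is flat.

Thus $\mu_{I_p}$ has a flat density $m_p$, which is positive on $(-1,1)^{I_p}$. Define

$$
f_p=\frac{u_pm_p}{\alpha_p}. \tag{4.12}
$$

By (4.11), $\int u_pm_p=\alpha_p$. So $f_p$ is a flat pdf, positive on $(-1,1)^{I_p}$.

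*Step 4: optimality.* With $m_0=g$, we have $u_p=\alpha_pf_p/m_p$ a.e. on $(-1,1)^{I_p}$ for every $p\ge0$. Since $W$ vanishes on the support of $\sigma$, equation (4.10) gives $\int W\,d\mu=\alpha_0$. Consequently,

$$
\sum_{p\ge0}u_p=W+(1-\alpha_0)+\alpha_0-W=1\quad\text{on }\Omega .
$$

Transport $\mu$ and all inputs by (4.9). The ratios $f_p/m_p$ are unchanged. They are bounded, so the transported measure has finite $\mathcal D$, and they satisfy (4.1). The transported measure is therefore a minimizer, and its singular part has mass $s>\theta$.

The pdf $f_0$ becomes standard normal. By Lemma A.3, all inputs become positive Schwartz functions with finite Fisher information. □

**Corollary 4.1.** *Let $n\ge5$. Let $I_0=\{1,\dots,n\}$, and let the remaining scopes be*

$$
\{1,2\},\ \{2,3\},\ \{3,4\},\ \{4,5\},\ \{5,1\}.
$$

*For all weights and every $\theta\in[0,1-\alpha_0)$, there are regular inputs with singular mass greater than $\theta$, and hence with no combined pdf. The pdf $f_0$ can be taken standard normal and the others positive Schwartz functions. Thus neither the bound $n\le4$ in Proposition 4.4 nor the bound (4.4) can be improved.*

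**Proof.** Let $\omega=(1+\sqrt5)/2=-2\cos(4\pi/5)$. With indices modulo $5$, put

$$
Q(y)=\sum_{j=1}^5\bigl(\omega y_j^2+2y_jy_{j+1}\bigr).
$$

On the first five coordinates, the eigenvalues of $Q$ are $\omega+2\cos(2\pi l/5)$ for $l=0,\dots,4$. They equal $\omega+2,\sqrt5,0,0,\sqrt5$. This gives (i).

The null space is described by $y_{j-1}+\omega y_j+y_{j+1}=0$. Its projection on the first five coordinates is two-dimensional, and any two neighbouring coordinates determine the other three. This gives (ii).

Take $b=(\tfrac12,\dots,\tfrac12)$. If $v\in V$ and $v_j=v_{j+1}=\tfrac12$, then $|v_{j-1}|=(1+\omega)/2>1$. Hence (iii) holds with all five bivariate experts in $\Lambda$, and $\bar\alpha=1-\alpha_0$. □

**Example 4.1.** Four experts suffice in dimension nine. Split $y$ into $y',y'',y'''\in\mathbb R^3$. Besides the joint expert, take one expert for each pair of these vectors. Proposition 4.5 applies with $Q=|y'+y''+y'''|^2$ and $b=(\tfrac23,\dots,\tfrac23)$. A joint expert and two others never suffice, by Proposition 4.2.

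**Remark 4.1.** Condition (R2) cannot be replaced by continuity and positivity of all inputs, even for $n=3$. Peano's curve [13] from $[-\tfrac12,\tfrac12]$ onto $[-\tfrac12,\tfrac12]^3$ satisfies $\Pi(t/27)=\Pi(t)/3$. It therefore extends to a continuous measure-preserving map $\Pi:\mathbb R\to\mathbb R^3$, which is a Borel bijection outside null sets.

Substitute $\Pi(t_1),\Pi(t_2),\Pi(t_3)$ for the three vector arguments of the inputs in Example 4.1. This gives bounded, continuous, positive pdfs. The minimizer has an absolutely continuous marginal on each vector, so it can be pulled back too. The pullback satisfies (4.1) and has the same singular mass.

### 4.5. Experts on pairs of variables

**Proposition 4.6.** *Let $I_0=\{1,\dots,n\}$ and $|I_p|\le2$ for $p\ge1$. Let $G$ be the graph on $\{1,\dots,n\}$ whose edges are the two-element scopes $I_p$, $p\ge1$. For any fixed weights, a combined pdf exists for all regular inputs if and only if $\kappa(G)\le2$.*

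**Proof.** Suppose that $\kappa(G)\ge3$. The form $Q$ of Lemma A.1 satisfies (i) and (ii) of Proposition 4.5. Choose an edge $I_p=\{i,j\}$ in a block that has a third vertex $l$. On $V$ we have $y_l=c_iy_i+c_jy_j$. The coefficients are not both zero, because $V$ projects onto the coordinate $l$.

Rescaling the variable $y_l$ in $Q$ preserves (i) and (ii), so we may assume that $|c_i|+|c_j|>1$. Then $|c_ib_i+c_jb_j|>1$ for some $b\in\Omega$. Thus (iii) holds with $\Lambda=\{p\}$, and Proposition 4.5 gives regular inputs with no combined pdf.

Now suppose that $\kappa(G)\le2$, and take regular inputs. Assume that a minimizer has a nonzero piece $\mu^T$ with $0\notin T$. Put $\sigma=\mu^T/|\mu^T|$. Let $H$ be the spanning subgraph of $G$ formed by the two-element scopes $I_p$, $p\in T$. By Lemma A.1, $\kappa(H)\le2$.

We construct a random vector $Y$ and mark some of its coordinates. In each component of $H$, including each isolated vertex, choose and mark a root $r$. Draw the roots independently. Give $Y_r$ the law $\sigma_{\{r\}}$ if this law is absolutely continuous, and the standard normal law otherwise. The first case applies whenever $r$ belongs to some $I_p$ with $p\in T$.

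Process the blocks of $H$ outwards from the roots. Each block $B$ then has exactly one vertex $i$ whose value has already been drawn. Draw the other coordinates of $B$ from their conditional law under $\sigma$ given $x_i=Y_i$. Mark one neighbour $j$ of $i$ in $B$.

By induction, $Y_B$ has law $\sigma_B$ for every block. Hence $|\mu^T|$ times the law of $Y$ is a substitute $\sigma'$ for $\mu^T$.

The marginal $\sigma_{\{i,j\}}$ is absolutely continuous, since $\{i,j\}$ is an edge of $H$. So the conditional law of $Y_j$, given everything drawn before the block $B$, is almost surely absolutely continuous. By induction and Fubini's theorem, the set $J$ of marked coordinates has an absolutely continuous joint law. Each block adds $|B|-2$ unmarked vertices, and therefore

$$
|J|=n-\kappa(H)\ge n-2 .
$$

The measure $\mu-\mu^T+\sigma'$ is a minimizer. By Proposition 4.1(c), $\sigma'$ is singular. Proposition 4.3 now gives $\sigma'=0$, a contradiction. □

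**Example 4.2.** The numbers of variables and of experts do not decide the matter. With a joint expert added, a pentagon admits regular inputs with no combined pdf. A square with one pendant edge also has five vertices and five edges, but it does not. Two triangles sharing a vertex always have a combined pdf for regular inputs, whereas three such triangles need not.

## 5. Algorithmic consequences for continuous random variables

The algorithm of [1] iterates the operator

$$
Af=f\sum_p\alpha_p\frac{f_p}{[f]_p}
$$

on pdfs with $\mathcal D(f)<\infty$. Proposition 4.1 of [1] states that

$$
\mathcal D(f)-\mathcal D(Af)\ge\mathsf D(Af\,\|\,f). \tag{5.1}
$$

The singular mass determines whether the iterates converge as densities. The convergence of values below is a result of the type found in [3].

**Proposition 5.1.** *Let $I_0=\{1,\dots,n\}$ and $f_0>0$ a.e. Let $\varphi_0$ be a pdf with $\mathcal D(\varphi_0)<\infty$, and let $\varphi_{k+1}=A\varphi_k$. Then*

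$$
\mathcal D(\varphi_k)\to\min\mathcal D,\qquad \|\varphi_k-m_0\|_1\to s .
$$

*If $s>0$, no subsequence of $(\varphi_k)$ converges in $L^1$, and no pdf $f$ with $\mathcal D(f)<\infty$ satisfies $Af=f$.*

**Proof.** For $k\ge1$ we have $[\varphi_k]_p\ge\alpha_pf_p$. Thus $R_k=\sum_p\alpha_pf_p/[\varphi_k]_p$ is at most $P+1$. By (5.1) and Pinsker's inequality,

$$
\alpha_0\int f_0|R_k-1|\le\|\varphi_{k+1}-\varphi_k\|_1\to0 .
$$

Since $f_0>0$ a.e. and the $R_k$ are uniformly bounded, $\int fR_k\to1$ for every pdf $f$. The inequality $\ln z\le z-1$ gives $\mathcal D(\varphi_k)-\mathcal D(f)\le\int fR_k-1$. Proposition 4.1(d) now yields $\mathcal D(\varphi_k)\to\min\mathcal D$.

By (4.3), $\varphi_k/m_0\to1$ in $f_0$-probability. Dominated convergence gives $\int\min(\varphi_k,m_0)\to1-s$. Therefore

$$
\|\varphi_k-m_0\|_1=2-s-2\int\min(\varphi_k,m_0)\to s .
$$

An $L^1$ limit of a subsequence would equal $m_0$ and have integral one, which forces $s=0$. A fixed point of $A$ would generate a constant sequence, so it also forces $s=0$. □

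**Remark 5.1.** Remark 5.1 of [1] proposes, for finite spaces, that the iterates converge under suitable assumptions. For regular continuous inputs, convergence in $L^1$ holds from every admissible start when $n\le4$. It fails from every such start for the inputs of Corollary 4.1.

A uniform positive lower bound on the iterates, as assumed in [1, Proposition 5.1], does not prevent this failure. Applying the normal distribution function to each coordinate turns $f_0$ into the uniform pdf on the unit cube. Then $\varphi_k\ge\alpha_0$ for all $k\ge1$.

## 6. Summary and conclusions

We have examined whether the combining procedure of [1] produces a density. The results are as follows:

- A combined pdf exists for all inputs exactly when the scopes have no β-cycle (Proposition 4.2).
- For regular inputs it always exists if $n\le4$ (Proposition 4.4). For every $n\ge5$ it can fail to exist, and the singular mass can approach its upper bound $1-\alpha_0$ (Corollary 4.1).
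- For a joint expert and experts on at most two variables, existence for all regular inputs is equivalent to $\kappa(G)\le2$ (Proposition 4.6).
- With a positive joint input, the iterative algorithm converges in $L^1$ exactly when a combined pdf exists (Proposition 5.1).

From five variables on, a theory covering all regular inputs must therefore allow distributions with singular parts.

Three questions remain open. The first is to extend Proposition 4.6 to scopes of arbitrary size. The second is to find the least smoothness that guarantees existence for $n=3$ and $n=4$. The third is whether a singular part can occur when all inputs, including a joint one, are nondegenerate Gaussian pdfs.

## A. Auxiliary lemmas

### A.1. Graphs and quadratic forms

We use the theorem of Lovász, Saks and Schrijver [14] in the following form. The vertices of a 2-connected graph on $N\ge3$ vertices can be assigned vectors in $\mathbb R^{N-2}$ so that nonadjacent vertices have orthogonal vectors and any $N-2$ of the vectors are linearly independent.

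**Lemma A.1.** *Let $G$ be a graph on $\{1,\dots,n\}$.*

*(a) Every spanning subgraph $H$ satisfies $\kappa(H)\le\kappa(G)$.*

*(b) There is a positive semidefinite form $Q$ of rank $\kappa(G)$ that is a sum of quadratic forms in the pairs of adjacent variables. Its null space $V$ projects onto every vertex and every edge. On $V$, any two coordinates of a block determine the other coordinates of that block.*

**Proof.** Let $c$ be the number of components and $\ell$ the number of blocks. The blocks of a component can be ordered, starting from any one of them, so that each later block meets the union of its predecessors in exactly one vertex. Thus $\sum_B(|B|-1)=n-c$, and $\kappa(G)=n-c-\ell$.

(a) Adding an edge between two components lowers $c$ by one and raises $\ell$ by one. Adding an edge within a component preserves $c$ and does not raise $\ell$. In neither case does $\kappa$ decrease.

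(b) For each block $B$ with $|B|\ge3$, take the vectors $a_i^B$ supplied by the cited theorem. Put

$$
Q(y)=\sum_{|B|\ge3}\Bigl|\sum_{i\in B}y_ia_i^B\Bigr|^2 .
$$

By orthogonality, mixed terms occur only on edges. In the equation $\sum_{i\in B}y_ia_i^B=0$, any two coordinates can be prescribed, and they determine the rest.

Follow the above ordering in each component. A vector in $V$ is specified by two free coordinates in the first block, one more in each later block, and one at each isolated vertex. Hence $\dim V=c+\ell=n-\kappa(G)$. The first block and its two free coordinates are arbitrary, which gives the projection property. □

### A.2. Smoothness of the constructed inputs

**Lemma A.2.** *Let $Q$ be a positive semidefinite form of rank at least three whose null space $V$ projects onto $\mathbb R^I$. If $\psi$ is flat on $\mathbb R^n$, then the marginal of $\psi/Q$ on $\mathbb R^I$ is flat.*

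**Proof.** Choose a linear map $\Gamma:\mathbb R^I\to V$ with $(\Gamma y)_I=y$, and let $Z=\{z:z_I=0\}$. Since $Z+V=\mathbb R^n$, the restriction of $Q$ to $Z$ has the same rank as $Q$. Hence $1/Q$ is locally integrable on $Z$. As $Q(\Gamma y+z)=Q(z)$, the marginal equals

$$
\int_Z\frac{\psi(\Gamma y+z)}{Q(z)}\,dz .
$$

The function $\psi$ is smooth and compactly supported, so this expression can be differentiated in $y$ under the integral any number of times. It vanishes for $y\notin(-1,1)^I$. □

**Lemma A.3.** *The change of variables (4.9) takes a flat pdf that is positive on $(-1,1)^I$ to a positive Schwartz pdf $f$ with finite Fisher information.*

**Proof.** Every derivative of a flat function vanishes faster than any power of the distance to the boundary of the cube. Under (4.9), this distance is $O(1/|x|)$. The inverse map has bounded derivatives of all orders. By the chain and product rules, $f$ is a positive Schwartz function.

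For a coordinate direction $e_i$, put

$$
M(x)=2f(x)+\sup_{|t|\le1}|\partial_i^2f(x+te_i)| .
$$

This function is integrable. For $0<t\le1$, Taylor's formula and the positivity of $f$ give

$$
0\le f(x)-t|\partial_if(x)|+\tfrac12t^2M(x).
$$

Taking $t=\sqrt{2f(x)/M(x)}\le1$ yields $|\partial_if|^2/f\le2M$. Hence $\partial_i\sqrt f\in L^2$. □
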